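# Limits to the correction of overfitting bias in generalized linear regression models with unknown covariate correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized regression with $N$ samples and $p=O(N)$ correlated covariates distorts the direction of the coefficient vector. Replica theory supplies a correction for this bias, but it involves the population covariance matrix. We ask what any estimator can achieve if the eigenvalues of this matrix are known and its eigenvectors are not. We assume $p/N\to\zeta$, Gaussian covariates whose covariance matrix is well conditioned and has uniformly random eigenvectors, and centred i.i.d. coefficients with finite variance and Fisher information. For every generalized linear model (GLM) we prove a lower bound on the trade-off between bias and noise. For linear regression with Gaussian coefficients it is the exact limit.

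Two consequences follow if the covariance spectrum is supported on an interval, with density bounded below. For $\zeta<1$, no asymptotically unbiased estimator in linear regression is less noisy than maximum likelihood. For $\zeta>1$, in every GLM, vanishing bias forces diverging noise. If some function of the outcome is correlated with the linear predictor, we also find the exponent of this divergence. For such models a spectrum with finitely many atoms, in contrast, permits bias removal with bounded noise at every $\zeta$.

## 1. Introduction

Regression studies in which the number $p$ of covariates is comparable to the number $N$ of samples have become routine. In a GLM the outcome depends on the covariate vector $z$ only through $\beta^\star\cdot z/\sqrt p$. The usual estimators of $\beta^\star$ are maximum likelihood (ML) and its $L2$-regularized version, maximum a posteriori probability (MAP). Their error has two parts. The noise varies between data sets drawn from one population, and can be averaged away by repeating the study. The bias is common to all these data sets.

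Coolen, Sheikh, Mozeika, Aguirre-Lopez and Antenucci [1] computed both parts with the replica method. For covariates with covariance matrix $A$, they found the mean of the MAP estimator to be proportional to $(1+\kappa A^{-1})^{-1}\beta^\star$, with $\kappa$ fixed by order parameter equations. Regularization thus changes the direction of the coefficient vector. They proposed to undo this by applying the inverse matrix, which is predicted to give an unbiased estimator with finite noise, even for $p>N$. For practical use they suggested estimating $A$ from the observed covariates. However, $A$ cannot be estimated consistently in this regime, and it is not clear how much of the correction survives.

Rigorous debiasing methods for dense coefficient vectors mostly take $A$ as known [2], require a sufficiently good estimate of it [3], or use an invertible sample covariance matrix [4]. The penalty of [5], which avoids the direction change, also needs either $A$ or a nonsingular sample version. Spectrum-aware debiasing [6] needs no covariance matrix, but it is formulated for rotationally invariant designs. In our setting this amounts to averaging over the eigenvectors of $A$, so that the direction change is counted as noise.

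The closest lower bounds for unknown $A$ concern scalar quantities in the worst case. The signal-to-noise ratio is treated in [7, 8], and Lu [9] recently obtained matching minimax rates for a linear functional. These constructions align $\beta^\star$ with selected eigenvectors of $A$. With uniformly random eigenvectors, parametric rates for averaged functionals of the coefficients return [10]. Such results therefore leave open the typical case studied in [1], where $\beta^\star$ is random and independent of $A$. For exactly unbiased estimators, the role of an unknown covariate distribution is classical [11]. A variance bound containing the factor $1/(1-\zeta)$ is known for convex M-estimators [12], and general bias–variance inequalities are developed in [13].

Here we treat the typical case, for arbitrary estimators whose bias need only be small. Under the assumptions of section 2.1 we bound the whole bias–noise trade-off from below in terms of one integral operator. For linear regression with Gaussian coefficients the bound is attained. In that model we show that the correction of [1] is optimal if $A$ is known. If the eigenvectors are unknown and the spectrum fills an interval, its entire advantage over ML is lost for $\zeta<1$. For such spectra and $\zeta>1$, no estimator in any GLM removes the bias with bounded noise.

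The lower bound combines the integration by parts behind the van Trees inequality [14] with the mixing of scores used by Stam and Blachman [15]. The operator is built from the eigenvector overlaps of Ledoit and Péché [16]. We need these in mean square rather than weakly. Results of that kind exist for regular spectra [17], and we give a short proof that needs no regularity.

Section 2 derives the bound, section 3 analyses bias removal, and section 4 treats linear, logistic and Cox regression. The longer calculations are in the appendices.

## 2. General theory of bias correction

### 2.1. Definitions and notation

The data are $\mathcal D=(Z,s)$. The $N\times p$ matrix $Z$ has independent rows $z_i\sim\mathcal N(0,A)$. The outcomes are drawn independently from $p(s_i|y_i)$, where $y_i=\beta^\star\cdot z_i/\sqrt p$. We put $\hat A=Z^TZ/N$ and let $p/N\to\zeta\in(0,\infty)$. Throughout we assume:

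1. $A=O\,\mathrm{diag}(a_1,\dots,a_p)\,O^T$, with $O$ uniform on the orthogonal group. The $a_j$ are deterministic and lie in a fixed compact subset of $(0,\infty)$. Their empirical distribution tends to $\varrho$.
2. The components of $\beta^\star$ are i.i.d. and independent of $(A,Z)$. Their density $\pi$ is absolutely continuous, with mean zero, variance $S^2<\infty$ and Fisher information $J=\int\pi'^2/\pi<\infty$. For Gaussian coefficients $J=1/S^2$.

Brackets $\langle\cdot\rangle$ denote averages over $a\sim\varrho$, and $[a_-,a_+]$ is the smallest interval containing the support of $\varrho$. We say that $\varrho$ *fills an interval* if $a_-<a_+$ and $\varrho$ dominates a positive multiple of Lebesgue measure on $[a_-,a_+]$.

An estimator $\hat\beta$ is any square integrable function of $\mathcal D$. It may use the $a_j$, the density $\pi$ and the model $p(s|\xi)$, including all auxiliary parameters. It may not use $O$. With $\bar\beta=\mathbb E[\hat\beta\,|A,\beta^\star]$, we follow [1] in splitting its mean squared error into noise and bias:

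$$\Omega_1=p^{-1}\mathbb E|\hat\beta-\bar\beta|^2,\qquad \Omega_2=p^{-1}\mathbb E|\bar\beta-\beta^\star|^2 .$$

The trade-off between them is described by

$$\mathcal L_N(\lambda)=\inf_{\hat\beta}\,(\Omega_1+\lambda\Omega_2),\qquad\lambda>0 .$$

The two correction criteria used in [1], minimal mean squared error and bias removal, correspond to $\lambda=1$ and $\lambda\to\infty$.

A lower bound on $\mathcal L_N$ holds, for each estimator, at some fixed $O$. If $\pi$ is Gaussian and the estimator is equivariant under rotations of the covariates, it holds at every $O$. This covers MAP followed by the correction of [1] with any equivariant estimate of $A$.

The model enters through two numbers. Let $y\sim\mathcal N(0,S^2\langle a\rangle)$ and $s\sim p(\cdot|y)$.

- The model is *regular* if $p(s|\xi)$ is continuously differentiable in $\xi$, and its Fisher information $I(\xi)=\int ds\,(\partial_\xi p)^2/p$ is bounded, continuous and not identically zero. We then put $I=\mathbb E\,I(y)$. For all other models, including noiseless ones, we put $I=\infty$.
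- The model is *linearizable with noise $\Sigma^2$* if some function $\chi$ obeys $\mathbb E[\chi(s)y]=\mathbb E[y^2]$ and $\mathbb E[(\chi(s)-y)^2]=\Sigma^2<\infty$. A multiple of $\mathbb E[y|s]$ will do, unless this conditional mean vanishes identically.

### 2.2. Overlaps between true and empirical eigenvectors

For complex $u$ define

$$X(u)=u+\zeta\Big\langle\frac{au}{u-a}\Big\rangle,\qquad \Theta(u)=\zeta\Big\langle\frac{a^2}{|u-a|^2}\Big\rangle ,$$

so that $\operatorname{Im}X(u)=[1-\Theta(u)]\operatorname{Im}u$. We use the following standard facts [18].

- For $\omega$ in the upper half plane $\mathbb C_+$, the equation $X(u)=\omega$ has a unique solution $u(\omega)\in\mathbb C_+$.
- $N^{-1}\operatorname{tr}(ZZ^T/N-\omega)^{-1}\to m(\omega)=-1/u(\omega)$ almost surely. This extends analytically to $\mathbb C\setminus[0,\infty)$, and $m$ has a finite limit $m(x)$ from above at every real $x\neq0$.
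- The nonzero eigenvalues of $\hat A$, with weight $1/p$ each, have the limiting measure $\nu(dx)=\operatorname{Im}m(x)\,dx/(\pi\zeta)$. It has bounded support and mass $\min(1,1/\zeta)$.

Where the density of $\nu$ is positive, $X(u(x))=x$ and hence $\Theta(u(x))=1$. There we define the overlap kernel [16]

$$K(x,a)=\frac{w(x)\,a}{|u(x)-a|^2},\qquad w(x)=\Big\langle\frac a{|u(x)-a|^2}\Big\rangle^{-1}\le\zeta a_+ , \tag{1}$$

and the mutually adjoint operators

$$(Kg)(x)=\langle K(x,a)g(a)\rangle,\qquad (K^*f)(a)=\int K(x,a)f(x)\,\nu(dx).$$

We write $\|\cdot\|_\varrho$ and $\|\cdot\|_\nu$ for the $L^2$ norms. For a sequence of random $p\times p$ matrices put $\|B\|_{\rm av}^2=p^{-1}\mathbb E\operatorname{tr}B^TB$. The notation $B\simeq_\nu f$ means that for each $\delta>0$ there is a continuous $f_0$, compactly supported in $(0,\infty)$, with

$$\|f-f_0\|_\nu<\delta,\qquad\limsup_N\|B-f_0(\hat A)\|_{\rm av}<\delta .$$

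We define $B\simeq_\varrho g$ likewise, with $(A,\varrho)$ in place of $(\hat A,\nu)$. Finally, put

$$c=\zeta J/I,\qquad r(x)=\frac x{x+c},\qquad M=r(\hat A),$$

with $r(0)=0$. For $I=\infty$, $M$ projects onto the row space of $Z$.

**Lemma 1.**

*(i) $K:L^2(\varrho)\to L^2(\nu)$ is a contraction, $K^*1=1$ if $\zeta\le1$, and*

$$K^*\Big[\frac x{x-\omega}\Big]=\frac a{a-u(\omega)}\qquad\text{for }\omega\notin[0,\infty). \tag{2}$$

*(ii) If $B\simeq_\nu f$, then $\mathbb E[B|A]\simeq_\varrho K^*f$.*

*(iii) If $g$ is continuous and $\hat G=\mathbb E[g(A)|Z]$, then $\hat GM\simeq_\nu rKg$.*

The proof is in Appendix A. Part (iii) says that no estimate of $g(A)$ improves on the Ledoit–Péché formula within the row space of $Z$.

### 2.3. The trade-off between bias and noise

Define

$$\mathcal F_{I,J}(\lambda)=\min_{f\in L^2(\nu)}\Big\{\frac\zeta I\int\frac{f^2}x\,d\nu+\frac1J\Big(\|f\|_\nu^2-\|K^*f\|_\varrho^2\Big)+\frac\lambda J\|1-K^*f\|_\varrho^2\Big\}, \tag{3}$$

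with the first term omitted if $I=\infty$. All three terms are nonnegative.

The minimum can be written in terms of the operator $T=K^*rK$ on $L^2(\varrho)$, which obeys $0\le T\le1$. Put $f=r^{1/2}\varphi$ and $L=r^{1/2}K$. Then $J$ times the objective is the convex functional $\|\varphi\|_\nu^2-\|L^*\varphi\|_\varrho^2+\lambda\|1-L^*\varphi\|_\varrho^2$. Its gradient vanishes at $\varphi=Lg_\lambda$, and substitution gives

$$\mathcal F_{I,J}(\lambda)=\frac1J\big\langle(1-T)g_\lambda\big\rangle,\qquad g_\lambda=\lambda\,[1+(\lambda-1)T]^{-1}1 . \tag{4}$$

The minimizer in (3) is $f=rKg_\lambda$.

**Theorem 1.** *Under assumptions 1 and 2, for every GLM and every $\lambda>0$,*

$$\liminf_{N\to\infty}\mathcal L_N(\lambda)\ge\mathcal F_{I,J}(\lambda).$$

*If the model is linearizable with noise $\Sigma^2$, then also*

$$\limsup_{N\to\infty}\mathcal L_N(\lambda)\le\mathcal F_{1/\Sigma^2,\,1/S^2}(\lambda).$$

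*For regular linearizable models the ratio of the two bounds is at most $\max(I\Sigma^2,JS^2)$. For linear regression with Gaussian noise and Gaussian coefficients they coincide.*

The last two statements follow by comparing the terms of (3). We now prove the two bounds.

### 2.4. Proof of the lower bound

We construct a random vector that is orthogonal to every estimator but correlated with $\beta^\star$.

*Mixing the scores.* Let $\psi_j=-\pi'(\beta^\star_j)/\pi(\beta_j^\star)$, so that $\mathbb E[\psi\psi^T]=J$ and $\mathbb E[\psi\beta^{\star T}]=1$. For a regular model let $\ell=\nabla_{\beta^\star}\sum_i\log p(s_i|y_i)$, and otherwise let $\ell=0$. In both cases $\mathbb E[\ell\,|A,Z,\beta^\star]=0$. Put

$$V=M\psi+(1-M)\ell .$$

We claim that

$$\mathbb E[V|\mathcal D]=\mathbb E[\psi|\mathcal D]. \tag{5}$$

For a regular model, $\ell-\psi$ is the gradient of the log-posterior density of $\beta^\star$, so its posterior mean vanishes. For any other model, $1-M$ projects onto $\ker Z$. The likelihood is constant along each direction $e\in\ker Z$. Integrating the derivative of the prior density along lines parallel to $e$ gives $\mathbb E[e\cdot\psi|\mathcal D]=0$. This proves (5).

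*The second moment of $V$.* For a regular model,

$$\mathbb E[VV^T|Z]=JM^2+(1-M)\Big[\frac1p\sum_i\bar I(z_i)z_iz_i^T\Big](1-M),\qquad\bar I(z)=\mathbb E_{\beta^\star}I\Big(\frac{\beta^\star\cdot z}{\sqrt p}\Big).$$

In probability, $|z_1|^2/p\to\langle a\rangle$ and $\max_jz_{1j}^2/p\to0$. Lindeberg's theorem therefore gives $\bar I(z_1)\to I$ in probability. As $\bar I$ is bounded, the matrix in square brackets differs from $(I/\zeta)\hat A$ by $o(p)$ in expected trace norm. Since $Jr^2+(I/\zeta)x(1-r)^2=Jr$, we obtain

$$\mathbb E[VV^T|Z]=JM+\mathcal E,\qquad \mathbb E\operatorname{tr}|\mathcal E|=o(p). \tag{6}$$

For $I=\infty$, (6) holds with $\mathcal E=0$.

*The orthogonal vector.* Fix a continuous $g$, let $\hat G=\mathbb E[g(A)|Z]$, and put

$$\Delta=g(A)\psi-\hat GV .$$

The joint law factorizes as $P(A)P(Z|A)P(\beta^\star)P(s|Z,\beta^\star)$. Given $\mathcal D$, therefore, $A$ and $\beta^\star$ are independent and $g(A)$ has mean $\hat G$. By (5), $\mathbb E[\Delta|\mathcal D]=0$.

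Its mean given the true parameters is

$$\bar\Delta=\mathbb E[\Delta|A,\beta^\star]=\big(g(A)-\mathbb E[\hat GM|A]\big)\psi ,$$

and Lemma 1 gives $\mathbb E[\hat GM|A]\simeq_\varrho Tg$. The matrix $\hat G$ has bounded norm, so (6) yields

$$p^{-1}\mathbb E|\hat GV|^2=Jp^{-1}\mathbb E\operatorname{tr}[g(A)\hat GM]+o(1)\to J\langle g\,Tg\rangle .$$

Consequently

$$\begin{aligned}
p^{-1}\mathbb E[\beta^\star\cdot\bar\Delta]&\to\langle(1-T)g\rangle,\\
p^{-1}\mathbb E|\bar\Delta|^2&\to J\|(1-T)g\|_\varrho^2,\\
p^{-1}\mathbb E|\Delta-\bar\Delta|^2&\to J\langle g\,T(1-T)g\rangle .
\end{aligned} \tag{7}$$

*Conclusion.* Every estimator obeys

$$0=\mathbb E[\hat\beta\cdot\Delta]=\mathbb E[\beta^\star\cdot\bar\Delta]+\mathbb E[(\bar\beta-\beta^\star)\cdot\bar\Delta]+\mathbb E[(\hat\beta-\bar\beta)\cdot(\Delta-\bar\Delta)].$$

Completing the square in the last two terms gives

$$p\,(\Omega_1+\lambda\Omega_2)\ge2\,\mathbb E[\beta^\star\cdot\bar\Delta]-\lambda^{-1}\mathbb E|\bar\Delta|^2-\mathbb E|\Delta-\bar\Delta|^2 .$$

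The right side does not involve the estimator. By (7),

$$\liminf_N\mathcal L_N(\lambda)\ge2\langle(1-T)g\rangle-\frac J\lambda\big\langle g\,(1-T)[1+(\lambda-1)T]g\big\rangle .$$

This extends by continuity to all $g\in L^2(\varrho)$. The choice $g=g_\lambda/J$ gives (4). ∎

### 2.5. Proof of the upper bound

Let $f(x)=x\phi(x)$ be bounded, with $\phi$ continuous on $[0,\infty)$, and consider

$$\hat\beta_f=\frac{\sqrt p}N\,\phi(\hat A)\,Z^T\chi(s), \tag{8}$$

where $\chi$ acts on each outcome. For $f=x/(x+t)$ this is ridge regression of $\chi(s)$ on the covariates.

Suppose first that $\chi(s)=y+\Sigma\xi$, with $\xi$ an independent standard Gaussian vector. Then $\hat\beta_f$ is the sum of $f(\hat A)\beta^\star$ and a conditionally centred term of mean square $\Sigma^2(p/N)\,\mathbb E\operatorname{tr}[\hat A\phi^2(\hat A)]$. Also $\bar\beta=\mathbb E[f(\hat A)|A]\beta^\star$. Lemma 1(ii) gives

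$$\Omega_1\to\zeta\Sigma^2\int\frac{f^2}x\,d\nu+S^2\big(\|f\|_\nu^2-\|K^*f\|_\varrho^2\big),\qquad\Omega_2\to S^2\|1-K^*f\|^2_\varrho . \tag{9}$$

Appendix B shows that (9) holds for every linearizable model with bounded $\chi$. Truncating and rescaling an unbounded $\chi$ changes $\Sigma^2$ arbitrarily little. The admitted functions $f$ are dense among those of finite cost in (3), so taking the infimum proves the upper bound. ∎

## 3. Removal of the bias

### 3.1. The minimal noise

Put $\mathcal F_{I,J}(\infty)=\sup_\lambda\mathcal F_{I,J}(\lambda)$. By Theorem 1, every sequence of estimators with $\Omega_2\to0$ has $\liminf\Omega_1\ge\mathcal F_{I,J}(\infty)$. When the two bounds of Theorem 1 coincide, this value is attained by letting $\lambda$ grow slowly with $N$. Moreover

$$\mathcal F_{I,J}(\infty)=\min\Big\{\frac\zeta I\int\frac{f^2}x\,d\nu+\frac{\|f\|_\nu^2-1}J\;:\;K^*f=1\Big\}, \tag{10}$$

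with $\min\emptyset=\infty$. The inequality $\le$ is clear from (3). Conversely, suppose the supremum is finite. The minimizers in (3) then obey $K^*f\to1$ and stay bounded in $L^2(\nu)$ as $\lambda\to\infty$. A weak limit point is admissible in (10), and lower semicontinuity gives $\ge$.

We say that the spectrum has a *single band* if

$$\Theta(u)>1\quad\text{for all }u\in[a_-,a_+],$$

where $\Theta=\infty$ is allowed. A spectrum that fills an interval has a single band at every $\zeta$.

**Theorem 2.** *Under assumptions 1 and 2:*

*(i) Let $\zeta>1$. Suppose that the support of $\varrho$ has an accumulation point below $(1+\sqrt\zeta)a_-$, or that it is infinite and the spectrum has a single band. Then, in every GLM, $\Omega_2\to0$ implies $\Omega_1\to\infty$.*

*(ii) Let $\zeta\le1$. Suppose that the support of $\varrho$ is infinite and the spectrum has a single band. Then, in every regular GLM, $\Omega_2\to0$ implies*

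$$\liminf_{N\to\infty}\Omega_1\ \ge\ \mathcal F_{I,J}(\infty)=\frac{\zeta}{1-\zeta}\,\frac{\langle a^{-1}\rangle}I , \tag{11}$$

*which is infinite at $\zeta=1$.*

*(iii) Suppose that $\varrho$ consists of $k<\infty$ atoms. Then, for every $\zeta$ and every linearizable GLM, a fixed linear combination of $k$ ridge estimators of the form (8) has $\Omega_2\to0$ and bounded $\Omega_1$.*

*Proof.* The set $U=\{u\in\mathbb C:\Theta(u)>1\}$ is open, by Fatou's lemma. It contains none of the points $u(x)$, $\overline{u(x)}$ that occur in (1). For $f\in L^2(\nu)$, therefore,

$$h_f(a)=\int\frac{f(x)\,w(x)\,\nu(dx)}{(u(x)-a)(\overline{u(x)}-a)} \tag{12}$$

is analytic on $U$, and $(K^*f)(a)=a\,h_f(a)$ for $\varrho$-almost all $a\in U$.

(i) If $0\le u<(1+\sqrt\zeta)a_-$, then $|u-a|<\sqrt\zeta\,a$ for all $a\ge a_-$, so $u\in U$. Under either hypothesis the support thus has an accumulation point $a_0$ with $[0,a_0]\subset U$. If $K^*f=1$, the identity theorem gives $a\,h_f(a)=1$ on all of $[0,a_0]$. This is false at $a=0$. Hence (10) has no admissible $f$.

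(ii) Since $K^*1=1$, an admissible $f$ obeys $K^*(f-1)=0$. For a single band, $U$ is connected and contains the support of $\varrho$ (Appendix C.1). The identity theorem gives $h_{f-1}=0$ on $U$, and Appendix C.2 shows that this forces $f=1$. Hence $\mathcal F_{I,J}(\infty)=(\zeta/I)\int d\nu/x$.

To evaluate the integral, put $\kappa=-u(-t)>0$ for $t>0$, so that

$$t=\kappa\Big(1-\zeta\Big\langle\frac a{a+\kappa}\Big\rangle\Big). \tag{13}$$

Averaging (2) over $a$ gives $\int d\nu/(x+t)=(\kappa/t)\langle(a+\kappa)^{-1}\rangle$. As $t\downarrow0$ we have $\kappa\downarrow0$, and this tends to $\langle a^{-1}\rangle/(1-\zeta)$.

(iii) Let the atoms be $a^{(1)},\dots,a^{(k)}$. Choose distinct $t_1,\dots,t_k>0$ and put $\kappa_j=-u(-t_j)$. Partial fractions give numbers $b_j$ with

$$1-\prod_{j=1}^k\frac{1-a/a^{(j)}}{1+a/\kappa_j}=\sum_{j=1}^kb_j\frac a{a+\kappa_j}.$$

By (2), $f=\sum_jb_jx/(x+t_j)$ obeys $K^*f=1$ at every atom. Now apply (9) with a bounded $\chi$. ∎

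### 3.2. Rate of divergence for $\zeta>1$

The obstruction in (i) is that $K^*f$ continues analytically to $a=0$ and vanishes there. The cost of making it close to one on the spectrum is governed by a harmonic measure, as in other problems of analytic continuation [19].

**Theorem 3.** *Under assumptions 1 and 2, let $\zeta>1$ and let $\varrho$ fill an interval. Let $\alpha\in(0,1)$ be the probability that planar Brownian motion started at $0$ hits $[a_-,a_+]$ before leaving $U$. Then, for all $I\in(0,\infty]$ and $J\in(0,\infty)$,*

$$\mathcal F_{I,J}(\lambda)=\lambda^{\alpha+o(1)}\qquad(\lambda\to\infty).$$

*For every linearizable GLM, both $\liminf_N\mathcal L_N(\lambda)$ and $\limsup_N\mathcal L_N(\lambda)$ are therefore $\lambda^{\alpha+o(1)}$.*

The proof is in Appendix C.3. The exponent depends on $\zeta$ and $\varrho$ only.

To interpret it, suppose that $n$ independent studies of one population each report an estimate obtained by the same method, and that these are averaged. The mean squared error is $\Omega_1/n+\Omega_2$, whose optimal value is $\mathcal L_N(n)/n$. In the setting of Theorem 3, with $N\to\infty$ first, it decays as $n^{-1+\alpha+o(1)}$ instead of $n^{-1}$.

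## 4. Applications to specific regression models

In this section the coefficients are Gaussian, so $J=1/S^2$.

### 4.1. Linear regression

Here $s=y+\Sigma\xi$ with standard Gaussian $\xi$ and $\Sigma>0$. We have $I=1/\Sigma^2$ and $\chi(s)=s$, so (4) is the exact limit of $\mathcal L_N(\lambda)$. Let $\kappa=-u(-c)$, which solves (13) with $t=c=\zeta\Sigma^2/S^2$.

*Known covariance matrix.* If estimators may use $A$, section 2.4 applies with $\hat G$ replaced by $g(A)$ and with $A$ added to $\mathcal D$. The operator $T$ becomes multiplication by $K^*r=a/(a+\kappa)$, and

$$\liminf_N\,(\Omega_1+\lambda\Omega_2)\ge S^2\Big\langle\frac{\lambda\kappa}{\kappa+\lambda a}\Big\rangle\ \xrightarrow{\ \lambda\to\infty\ }\ S^2\kappa\langle a^{-1}\rangle. \tag{14}$$

The estimator $\hat\beta_r$ is MAP with the true prior and noise level, and its correction in [1] is $(1+\kappa A^{-1})\hat\beta_r$. We have $\mathbb E[\hat\beta_r\hat\beta_r^T|A,Z]=S^2M+o(1)$ and $\mathbb E[M|A]\simeq_\varrho a/(a+\kappa)$. The corrected estimator thus has $\Omega_2\to0$ and $\Omega_1\to S^2\kappa\langle a^{-1}\rangle$. It is optimal among all estimators with vanishing bias.

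*Unknown eigenvectors.* At $\lambda=1$ the bounds (4) and (14) agree, so ignorance of the eigenvectors costs nothing in mean squared error. Bias removal is different. If $\varrho$ fills an interval and $\zeta<1$, then (11) equals $\zeta\Sigma^2\langle a^{-1}\rangle/(1-\zeta)$. This is precisely the noise of the ML estimator [1]. For $\zeta\ge1$ no finite noise suffices.

*Weak correlations.* The passage from finite to infinite support can be followed explicitly. Let $\varrho$ consist of $k$ atoms in $[1-\epsilon,1+\epsilon]$. The spectrum used for the simulations in [1] has $k=2$. Appendix D shows that the minimal noise (10) tends to a limit $V_k$ as $\epsilon\to0$, with

$$V_1=S^2\kappa,\qquad V_{k+1}=\zeta\,(V_k+\Sigma^2), \tag{15}$$

where $\kappa$ is evaluated at $A=1$. The bias is sent to zero before $\epsilon$.

The value $V_1$ is that for known $A$, and each further distinct eigenvalue costs one iteration of (15). For $\zeta<1$ the iteration converges to the ML noise, and for $\zeta>1$ it diverges geometrically. For $S=2$ and $\Sigma=0.5$, values used in [1], we find:

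| $\zeta$ | $V_1$ | $V_2$ | $V_3$ | $V_\infty$ |
|---|---|---|---|---|
| 0.9 | 0.87 | 1.00 | 1.13 | 2.25 |
| 2 | 4.91 | 10.3 | 21.1 | $\infty$ |

### 4.2. Logistic regression

For $p(s|\xi)=e^{s\xi}/(2\cosh\xi)$ with $s=\pm1$, we have $I=\mathbb E[1-\tanh^2y]$. Gaussian integration by parts shows that $\chi(s)=s/I$ linearizes the model, with $\Sigma^2=I^{-2}-S^2\langle a\rangle$. The bounds of Theorem 1 thus differ by at most the factor $I^{-1}-IS^2\langle a\rangle$.

For $S^2\langle a\rangle=1$ one has $I\approx0.606$, and this factor is about $1.05$. The trade-off is then determined to within five per cent, for all $\lambda$, $\zeta$ and $\varrho$.

### 4.3. Cox regression

Without censoring, the event time $s$ is such that $e^{y}\Lambda(s)$ is standard exponential, where $\Lambda$ is the integrated base hazard rate. Hence $I=1$. The centred version of $-\log\Lambda(s)$ linearizes the model, with $\Sigma^2=\pi^2/6$. For known $\Lambda$ the two bounds therefore differ by at most the factor $\pi^2/6$.

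An unknown $\Lambda$ and independent censoring only restrict the class of estimators. All our lower bounds remain valid in those cases.

## 5. Discussion

The direction change found in [1] can be predicted from $A$, but in general it cannot be undone from the data at the same cost. In linear regression with a spectrum that fills an interval, bias removal returns us to the noise of ML and to its threshold $\zeta=1$. Above that threshold the obstruction is present in every GLM, including noiseless ones. It needs no unfavourable alignment of $\beta^\star$ with $A$, and exact knowledge of the eigenvalues does not lift it.

Several questions remain open. For nonlinear models or non-Gaussian coefficients our two bounds do not coincide. Theorem 2 does not classify all spectra with several bands. The proofs use Gaussian covariates. Finally, exactly sparse coefficient vectors and covariance matrices with known structure fall outside our assumptions, and such prior knowledge is the natural way to escape the bounds.

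## References

[1] Coolen A C C, Sheikh M, Mozeika A, Aguirre-Lopez F and Antenucci F 2020 Replica analysis of overfitting in generalized linear regression models, arXiv:2004.06329

[2] Bellec P C and Zhang C-H 2019 De-biasing convex regularized estimators and interval estimation in linear models, arXiv:1912.11943

[3] Celentano M and Montanari A 2021 CAD: debiasing the Lasso with inaccurate covariate model, arXiv:2107.14172

[4] Chen X, Liu L and Mukherjee R 2024 Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics, arXiv:2408.06103

[5] Massa E, Jonker M and Coolen A 2022 Penalization-induced shrinking without rotation in high dimensional GLM regression: a cavity analysis, arXiv:2209.04270

[6] Li Y and Sur P 2023 Spectrum-aware debiasing, arXiv:2309.07810

[7] Verzelen N and Gassiat E 2016 Adaptive estimation of high-dimensional signal-to-noise ratios, arXiv:1602.08006

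[8] Kong W and Valiant G 2018 Estimating learnability in the sublinear data regime, arXiv:1805.01626

[9] Lu J 2026 Optimal linear functional estimation for proportionally high-dimensional linear models, arXiv:2610.06875

[10] Semiparametric inference for empirical coefficient functionals with inconsistent high-dimensional nuisance estimates, 2026, arXiv:2612.26386

[11] Shaffer J P 1991 The Gauss–Markov theorem and random regressors *Am. Stat.* **45** 269

[12] Donoho D and Montanari A 2016 *Probab. Theory Relat. Fields* **166** 935

[13] Derumigny A and Schmidt-Hieber J 2023 *Ann. Stat.* **51** 1510

[14] Gill R D and Levit B Y 1995 *Bernoulli* **1** 59

[15] Stam A J 1959 *Inf. Control* **2** 101; Blachman N M 1965 *IEEE Trans. Inf. Theory* **11** 267

[16] Ledoit O and Péché S 2011 *Probab. Theory Relat. Fields* **151** 233

[17] Lin Z and Pan G 2024 Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators, preprint

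[18] Silverstein J W and Bai Z D 1995 *J. Multivariate Anal.* **54** 175; Silverstein J W and Choi S-I 1995 *J. Multivariate Anal.* **54** 295

[19] Trefethen L N 2020 Quantifying the ill-conditioning of analytic continuation *BIT Numer. Math.* **60** 901

[20] Saff E B and Totik V 1997 *Logarithmic Potentials with External Fields* (Berlin: Springer)

[21] Mestre X 2008 *IEEE Trans. Inf. Theory* **54** 5113

## Appendix A. Proof of Lemma 1

### A.1. Preparation

The columns of $ZO/\sqrt N$ are $\sqrt{a_j}\,n_j$, with independent $n_j\sim\mathcal N(0,1/N)$ in $\mathbb R^N$. For continuous $g$ put

$$H=\frac{ZZ^T}N=\sum_ja_jn_jn_j^T,\qquad Y=\frac{Zg(A)Z^T}N=\sum_ja_jg(a_j)n_jn_j^T .$$

Fix $\omega\notin[0,\infty)$ and let $R=(H-\omega)^{-1}$. A subscript $j$ on $R$ or $Y$ means that the $j$th term is left out. With $d_j=1+a_jn_j^TR_jn_j$ we have

$$Rn_j=R_jn_j/d_j,\qquad[O^T\hat A(\hat A-\omega)^{-1}O]_{jj}=1-1/d_j . \tag{A.1}$$

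The second identity shows that $1/d_j$ is bounded by a constant depending only on $\omega$.

The norms of $H$ and $Y$ have bounded moments of all orders. For any fixed product $B$ of the matrices $R_j$, $\bar R_j$ and $Y_j$, Gaussian concentration gives $n_j^TBn_j=N^{-1}\operatorname{tr}B+o(1)$. Restoring the $j$th term is a perturbation of bounded rank, and changes this normalized trace by $o(1)$. These errors vanish in every $L^q$ with $q<\infty$, uniformly in $j$. In particular $d_j=1+a_jm+o(1)$.

### A.2. Parts (i) and (ii)

Sign changes of the $n_j$ show that $\mathbb E[\hat A(\hat A-\omega)^{-1}|O]$ is diagonal in the basis $O$. By (A.1),

$$\mathbb E[\hat A(\hat A-\omega)^{-1}|A]=A(A-u(\omega))^{-1}+o(1) \tag{A.2}$$

in operator norm.

Let $(x_i,e_i)$ be the eigenpairs of $\hat A$. By (A.2), the signed measures $p^{-1}\mathbb E\sum_ix_i\,(e_i^Tg(A)e_i)\,\delta_{x_i}$ converge to the measure with Stieltjes transform $\langle ga/(a-u)\rangle$. This limit is dominated by a multiple of $x\,\nu(dx)$. Where the density of $\nu$ is positive, Stieltjes inversion gives it the density $\pi^{-1}\operatorname{Im}u\,\langle ga/|u-a|^2\rangle$.

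Comparison with the case $g=1$ shows that the limit is $x\,(Kg)(x)\,\nu(dx)$, and that

$$w(x)=\zeta|u(x)|^2/x . \tag{A.3}$$

Since $g$ is arbitrary, (2) follows. Letting $\omega\uparrow0$ in (2) gives $K^*1\le1$, with equality if $\nu$ has mass one. Jensen's inequality now gives $\|Kg\|_\nu^2\le\langle g^2K^*1\rangle\le\|g\|^2_\varrho$. This proves (i).

By the Stone–Weierstrass theorem, every continuous function with compact support in $(0,\infty)$ is a uniform limit on $[0,\infty)$ of linear combinations of the functions $x/(x+t)$, $t>0$. For these combinations, (ii) follows from (A.2) and (2). Conditional expectation and $K^*$ are both contractions, so (ii) holds in general.

### A.3. Part (iii)

The main step is to prove

$$\limsup_N\|\hat G\hat A\|^2_{\rm av}\le\|xKg\|_\nu^2 . \tag{A.4}$$

Given $Z$, the law of $O$ has density proportional to $\exp(-\frac N2\operatorname{tr}A^{-1}\hat A)$. It is invariant under the reflections $1-2e_ie_i^T$, so each $e_i$ is an eigenvector of $\hat G$. Write $Y_{ik}$ for the entries of $Y$ in an eigenbasis of $H$, whose nonzero eigenvalues are those of $\hat A$. For $x_i>0$ we have $Y_{ii}=x_i\,e_i^Tg(A)e_i$. Jensen's inequality gives

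$$\|\hat G\hat A\|_{\rm av}^2\le p^{-1}\mathbb E\sum_iY_{ii}^2 .$$

Now take $\omega=x+i\epsilon$ with $0<\epsilon\le1$. Integration over $x$ by residues shows that

$$\sum_iY_{ii}^2\le\sum_{ik}\frac{4\epsilon^2\,Y_{ik}^2}{(x_i-x_k)^2+4\epsilon^2}=\frac\epsilon\pi\int dx\,\operatorname{tr}(YRY\bar R). \tag{A.5}$$

Put

$$q(\omega)=\zeta\Big\langle\frac{ag}{|1+am|^2}\Big\rangle=\zeta|u|^2\Big\langle\frac{ag}{|u-a|^2}\Big\rangle .$$

Since $N^{-1}\operatorname{tr}R\bar R\to\operatorname{Im}m/\epsilon$, section A.1 yields

$$n_j^TR\bar Rn_j=\frac{\operatorname{Im}m/\epsilon}{|1+a_jm|^2}+o(1),\qquad n_j^TRY\bar Rn_j=\frac{N^{-1}\operatorname{tr}(YR\bar R)+a_jg(a_j)|m|^2}{|1+a_jm|^2}+o(1).$$

Multiplying by $a_jg(a_j)/N$ and summing over $j$, we obtain in turn

$$\frac1N\operatorname{tr}(YR\bar R)\to\frac{\operatorname{Im}m}\epsilon\,q,\qquad\frac1N\operatorname{tr}(YRY\bar R)\to\frac{\operatorname{Im}m}\epsilon\,q^2+\zeta\Big\langle\frac{a^2g^2}{|u-a|^2}\Big\rangle . \tag{A.6}$$

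The expected modulus of the second trace is at most $C_\epsilon/(1+x^2)$ after normalization. We may therefore pass to the limit in (A.5):

$$\limsup_N\frac1N\mathbb E\sum_iY_{ii}^2\le\frac1\pi\int dx\,q^2\operatorname{Im}m+C\epsilon\int dx\,\Theta(u). \tag{A.7}$$

We next let $\epsilon\to0$. We have $\Theta(u)<1$, and both $\Theta(u)$ and $\operatorname{Im}m$ are $O(x^{-2})$ for large $|x|$, uniformly in $\epsilon$. The last term in (A.7) therefore vanishes.

For the first term, note that $|\operatorname{tr}(YR\bar R)|\le\|Y\|\operatorname{tr}R\bar R$, so (A.6) bounds $q$ uniformly in $\omega$. Also $|q|\le C|u|^2$, because $\Theta<1$. Hence $q^2\operatorname{Im}m\le C|u|^2\operatorname{Im}m=C\operatorname{Im}u$. This is bounded, since $(1-\Theta)\operatorname{Im}u=\epsilon$ and $\Theta\le\zeta a_+^2/(\operatorname{Im}u)^2$.

At a point $x\ne0$ with $\operatorname{Im}m(x)=0$, the integrand tends to zero. At all other $x\neq0$, (A.3) gives $q\to x\,(Kg)(x)$. By dominated convergence the right side of (A.7) tends to $\zeta\|xKg\|_\nu^2$. This proves (A.4).

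For continuous $f_0$ with compact support in $(0,\infty)$, section A.2 gives

$$p^{-1}\mathbb E\operatorname{tr}[\hat G\hat Af_0(\hat A)]=p^{-1}\mathbb E\operatorname{tr}[g(A)\hat Af_0(\hat A)]\to\int xf_0\,Kg\,d\nu .$$

Expanding the square and using (A.4), we find $\limsup\|\hat G\hat A-f_0(\hat A)\|_{\rm av}\le\|xKg-f_0\|_\nu$. Thus $\hat G\hat A\simeq_\nu xKg$. For $c>0$, multiplication by $(\hat A+c)^{-1}$ proves (iii).

For $c=0$, the matrix $M$ is a projection of rank $\min(N,p)$, so

$$\|M-\hat A(\hat A+t)^{-1}\|_{\rm av}^2\to\int\frac{t^2}{(x+t)^2}\,d\nu .$$

The right side vanishes as $t\downarrow0$. Since $\hat G$ and $Kg$ are bounded, (iii) follows in this case too. ∎

## Appendix B. Reduction to linear regression

Let $\chi$ be bounded and write $\chi(s)=y+\varepsilon\in\mathbb R^N$. Given $(A,\beta^\star)$, Gaussian conditioning gives $Z=yb^T+Z_\perp$. Here $b$ is fixed, and $Z_\perp$ has i.i.d. centred Gaussian rows and is independent of $(y,\varepsilon)$.

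Let $Q$ be uniform on the orthogonal $N\times N$ matrices that fix $y$. Replacing $Z$ by $Q^TZ$ preserves the law of $(Z,y,\varepsilon)$. Its effect on (8) is the same as that of replacing $\varepsilon$ by $Q\varepsilon$. We may represent the latter as

$$Q\varepsilon=\varepsilon_\parallel+|\varepsilon_\perp|\,\xi_\perp/|\xi_\perp| ,$$

where $\xi$ is an independent standard Gaussian vector and the components are taken relative to $y$.

The conditional variance $\beta^\star\cdot A\beta^\star/p$ of the $y_i$ tends to $S^2\langle a\rangle$ in probability. The law of large numbers and the definition of $\chi$ then give $|\varepsilon_\parallel|^2/N\to0$ and $|\varepsilon_\perp|^2/N\to\Sigma^2$ in probability. These variables are uniformly integrable, because $\chi$ is bounded and $|y|^2/N$ converges in $L^1$. Hence $\mathbb E|Q\varepsilon-\Sigma\xi|^2=o(N)$.

The matrix acting on $\chi(s)$ in (8) has norm at most $\sqrt{p/N}\sup_x\sqrt x\,|\phi(x)|$, which is bounded. Replacing $Q\varepsilon$ by $\Sigma\xi$ therefore changes $\sqrt{\Omega_1}$ and $\sqrt{\Omega_2}$ by $o(1)$. This proves (9). ∎

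## Appendix C. Spectra with a single band

### C.1. The conformal map

On the real axis, $\Theta$ exceeds one on $[a_-,a_+]$ and decreases strictly to zero on either side. Off the axis it decreases strictly with $|\operatorname{Im}u|$. The level set $\Theta=1$ thus avoids $[a_-,a_+]$, and $\nabla\Theta\neq0$ on it. It is an analytic Jordan curve, symmetric about the real axis, with interior $U$. Call its exterior $D$.

By section 2.2, $X$ maps $D\cap\mathbb C_+$ conformally onto $\mathbb C_+$. By Carathéodory's theorem it maps the upper arc of $\partial U$ bijectively onto an interval $[x_-,x_+]$. This interval is the support of $\nu$, and $u(x)$ traces the arc. By symmetry, $X$ maps $D$ conformally onto $\mathbb C\setminus[x_-,x_+]$.

Define $\tau(u)$ by

$$X(u)=\frac{x_++x_-}2+\frac{x_+-x_-}4\Big(\tau+\frac1\tau\Big),\qquad|\tau|<1 .$$

Then $\tau$ maps $D\cup\{\infty\}$ conformally onto the unit disc, with $\tau(\infty)=0$. By Schwarz reflection it extends analytically across $\partial U$. If $2x=x_++x_-+(x_+-x_-)\cos\theta$ with $0<\theta<\pi$, then $\tau(u(x))=e^{-i\theta}$ and $\tau(\overline{u(x)})=e^{i\theta}$.

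### C.2. Uniqueness

Suppose that $f\in L^2(\nu)$ and $h_f=0$ on $U$. Let $\Gamma\subset U$ be a positively oriented contour close to $\partial U$. For $n\ge1$ and $u=u(x)$, Cauchy's formula for the exterior of $\Gamma$ gives

$$\frac1{2\pi i}\oint_\Gamma\frac{\tau^n(a)\,da}{(u-a)(\bar u-a)}=\frac{\tau^n(\bar u)-\tau^n(u)}{u-\bar u}=\frac{\sin n\theta}{\operatorname{Im}u}.$$

In particular $\sin\theta/\operatorname{Im}u$ is bounded. Integrating (12) against $\tau^n$ shows that the finite signed measure $fw\,(\sin\theta/\operatorname{Im}u)\,d\nu$ annihilates $\sin n\theta/\sin\theta$ for every $n\geq1$. These functions span the polynomials in $x$. Hence the measure vanishes, and $f=0$. ∎

### C.3. Proof of Theorem 3

For a domain $U'$ containing $0$ and $[a_-,a_+]$, let $\alpha'$ be the hitting probability of Theorem 3 with $U'$ in place of $U$. Since $\partial U$ is analytic, $\alpha'\to\alpha$ when smooth Jordan domains $U'$ increase to $U$ or decrease to $\bar U$. Below we write $\mathcal F=\mathcal F_{I,J}(\lambda)$. Constants may depend on $U'$ but not on $\lambda$.

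*Lower bound.* Take $\bar U'\subset U$, and let $f$ be the minimizer in (3). Comparison with $f=0$ gives $J\mathcal F\le\lambda$. Hence

$$\|1-K^*f\|_\varrho^2\le J\mathcal F/\lambda\le1,\qquad\|f\|_\nu^2\le J\mathcal F+4 .$$

The analytic function $\Phi(a)=1-a\,h_f(a)$ therefore obeys

$$\Phi(0)=1,\qquad\sup_{\bar U'}|\Phi|^2\le C(1+\mathcal F),\qquad\int_{a_-}^{a_+}|\Phi|^2da\le C\mathcal F/\lambda .$$

Let $\sigma$ be the law of the point where the Brownian motion first hits $[a_-,a_+]$, restricted to paths that have not left $U'$. It has mass $\alpha'$. It is dominated by the unrestricted hitting law, so its density is at most $C[(a-a_-)(a_+-a)]^{-1/2}$, which lies in $L^{4/3}$. Hölder's inequality gives $\int|\Phi|^{1/2}d\sigma\le C(\mathcal F/\lambda)^{1/4}$.

Subharmonicity of $\log|\Phi|$ and Jensen's inequality now yield

$$0=\log|\Phi(0)|^2\le C+(1-\alpha')\log(1+\mathcal F)+\alpha'\log(\mathcal F/\lambda).$$

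Thus $1+\mathcal F\ge e^{-C}\lambda^{\alpha'}$.

*Upper bound.* Take a smooth Jordan domain $U'\supset\bar U$, symmetric about the real axis, with Green function $G$. As a function of the starting point, the hitting probability is the Green potential $\int G(\cdot,b)\,\mu(db)$ of a finite measure $\mu$ on $[a_-,a_+]$ [20]. It equals one on that segment and $\alpha'$ at the origin.

Choose $b_1,\dots,b_n\in[a_-,a_+]$ whose empirical distribution tends to $\mu/|\mu|$, and put $t=n/|\mu|$. Let $B_n$ be the product of $n$ conformal maps from $U'$ to the unit disc, real on the real axis, with zeros $b_1,\dots,b_n$. Then $\log|B_n|=-\sum_jG(\cdot,b_j)$. Continuity of $G(0,\cdot)$ on the segment, and lower semicontinuity of $G$, give respectively

$$|B_n(0)|=e^{-t(\alpha'+o(1))},\qquad\max_{[a_-,a_+]}|B_n|\le e^{-t(1-o(1))}.$$

The function $h(u)=[1-B_n(u)/B_n(0)]/u$ is analytic on $U'$. Following the contour construction of Mestre [21], put

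$$f(x)=\frac x{2\pi i}\oint\frac{h(u)\,du}{X(u)-x},$$

with a fixed symmetric contour in $U'\setminus\bar U$ that surrounds $U$. This $f$ is real. By (2),

$$(K^*f)(a)=\frac a{2\pi i}\oint\frac{h(u)\,du}{u-a}=1-\frac{B_n(a)}{B_n(0)} .$$

Also $|f(x)|\le Cx/|B_n(0)|$ on the support of $\nu$. Inserting $f$ in (3) gives

$$\mathcal F\le e^{2t(\alpha'+o(1))}\big(1+\lambda e^{-2t}\big).$$

Choosing $t=\frac12\log\lambda+O(1)$ gives $\mathcal F\le\lambda^{\alpha'+o(1)}$.

We now let $\alpha'\to\alpha$ in both bounds. The statement about $\mathcal L_N$ follows from Theorem 1. ∎

## Appendix D. Weakly correlated covariates

Let $\varrho$ have $k$ atoms $a^{(j)}\in[1-\epsilon,1+\epsilon]$. By (10),

$$1+J\mathcal F_{I,J}(\infty)=\min\Big\{\int\frac{f^2}r\,d\nu\;:\;h_f(a^{(j)})=\frac1{a^{(j)}},\ j=1,\dots,k\Big\}.$$

Taking divided differences in $a$ turns the constraints into $\int fK_n\,d\nu=d_n$ for $0\le n<k$. Here $K_n$ and $d_n$ are the divided differences of order $n$ of $w/|u-a|^2$ and of $1/a$. The minimum is $d^TW^{-1}d$, with $W_{nl}=\int rK_nK_l\,d\nu$, whenever $W$ is invertible.

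As $\epsilon\to0$, the points of the curve $\Theta=1$ obey, uniformly up to $O(\epsilon)$,

$$u=1+\sqrt\zeta e^{i\theta},\qquad x=1+\zeta+2\sqrt\zeta\cos\theta,\qquad w=\zeta .$$

The measure $\nu$ tends to the positive part of the Marchenko–Pastur law, for which $x\,\nu(dx)=\frac2\pi\sin^2\theta\,d\theta$. The Chebyshev polynomials $P_n=\sin((n+1)\theta)/\sin\theta$ are orthonormal for this last measure. On the limiting circle,

$$\frac\zeta{|u-a|^2}=\sum_{n\ge0}\zeta^{-n/2}P_n\,(a-1)^n .$$

Hence $K_n\to\zeta^{-n/2}P_n$ uniformly, $d_n\to(-1)^n$, and $W$ tends to a positive definite matrix. The minimum therefore converges to that of the limiting problem.

Writing $f=x\sum_n\phi_nP_n$, the limiting problem is to minimize

$$\sum_{n\ge0}\big[(1+\zeta+c)\phi_n^2+2\sqrt\zeta\,\phi_n\phi_{n+1}\big]\qquad\text{subject to }\phi_n=(-\sqrt\zeta)^n\text{ for }n<k .$$

At $A=1$, equation (13) reads $c=\kappa-\zeta\kappa/(1+\kappa)$, and $1+\kappa>\sqrt\zeta$. The decaying solution of the stationarity equations is thus $\phi_{n+1}=-\sqrt\zeta\,\phi_n/(1+\kappa)$ for $n\ge k-1$. The terms containing free coefficients sum to $\sqrt\zeta\,\phi_{k-1}\phi_k=-\zeta^k/(1+\kappa)$. The remaining terms sum to $1+\zeta^k+c\sum_{n<k}\zeta^n$. Hence

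$$JV_k=c\sum_{n<k}\zeta^n+\frac{\kappa\,\zeta^k}{1+\kappa}.$$

This gives $JV_1=\kappa$ and $JV_{k+1}=c+\zeta JV_k$, which is (15). ∎
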